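\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\ind}{\mathbf{1}}

\title{Greedy Arm Selection without Sample Diversity:\\
Optimal Regret Uniformly in the Number of Arms\\ in the Sparse Linear Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study greedy arm selection in the sparse linear contextual bandit with $K$ arms, dimension $d$, sparsity $s_0$ and horizon $T$. Existing guarantees for greedy algorithms rest on the diversity of the selected samples. Even for uniformly random binary features, this diversity is exponentially small in $K$, and we show that the greedy LASSO algorithm then has regret of order $\min\{T,(4/3)^K\}$ or more. We prove that diversity is nevertheless unnecessary. If each coordinate of the estimate is shrunk toward zero by its own error bound, the greedy policy has regret $\tilde O(s_0\sqrt T)$, with no dependence on $K$ and logarithmic dependence on $d$. This holds for broad classes of discrete and bounded continuous features, which may be origin-asymmetric, correlated across all arms, and drawn from distributions chosen by an adaptive adversary. The algorithm is sparsity-agnostic and runs in polynomial time. For adversarial binary features whose bits are flipped with probability $\delta$, its regret is $\tilde O(s_0\sqrt{T/\delta})$, which no algorithm can improve uniformly in $K$, up to logarithmic factors. Finally, we classify all finite entrywise perturbation models. A greedy rule can attain $\tilde O(\sqrt T)$ regret uniformly in $K$ if and only if the available perturbed laws share their largest and smallest values. Otherwise the best rate for greedy rules is $T^{2/3}$.
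\end{abstract}

\section{Introduction}
In a linear contextual bandit, a learner repeatedly sees the feature vectors of $K$ arms, picks one, and receives a noisy reward that is linear in the chosen vector~\citep{LS20}. In applications such as recommendation, there are many features and many candidate arms, while only a few features influence the reward. The simplest policy is the greedy one, which fits a parameter to past data and picks the arm with the highest predicted reward. It has no exploration schedule to tune, so it can be run without knowing the sparsity~\citep{OIZ21,AAP22}.

The theory of this policy follows a common plan. One shows that the Gram matrix of the greedily selected arm is well conditioned whatever the current estimate is, and concludes that the estimate converges. \citet{I24} call an arm feature distribution with this property \emph{greedy-applicable}. They show that the property is inherited from a mixture component and that it holds for several classes with origin-asymmetric support. Their motivating examples are positive features, binary tags and hierarchical labels. They leave open how the diversity constant depends on the number of arms and the dimension, what happens when all arms are correlated, and whether discrete distributions remain usable as perturbations of adversarial features.

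For binary tags the first question has a discouraging answer. When there are many arms, one of them usually carries every tag that the estimate likes and none that it dislikes. The greedy policy picks that arm, and the relevant coordinates of the samples stop varying. With two fair bits per arm, the squared diversity constant is already at most $(3/4)^K$, and the greedy LASSO algorithm does suffer regret exponential in $K$ (Proposition~\ref{prop:lasso}). A sharper analysis of diversity therefore cannot give a useful guarantee for discrete features and many arms.

We show that the greedy policy can succeed without diversity. Suppose that the estimate never exceeds a true coefficient in magnitude and never has the opposite sign. Then an error in coordinate $j$ causes regret only when the selected arm could be improved in coordinate $j$. Making that improvement would keep the arm selected. So, if the feature is random, the selected samples vary in coordinate $j$ in the same situations in which that coordinate causes regret. We call a distribution \emph{self-correcting} if it satisfies a quantitative form of this statement. Our results are as follows.
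\begin{itemize}
\item On self-correcting distributions, a sparsity-agnostic greedy algorithm has regret $\tilde O(s_0\sqrt T)$, with no dependence on $K$ and no burn-in term (Theorem~\ref{thm:regret}). If suboptimality gaps are bounded below, the regret is polylogarithmic.
\item A distribution is self-correcting whenever each single entry of the feature array has a regular conditional law given the others (Theorem~\ref{thm:class}). No symmetry and no independent arm is needed, and the constant is free of $K$ and $d$.
\item For binary features, the resulting rate $s_0\sqrt{T/\delta}$ is the best possible uniformly in $K$ among all algorithms, up to logarithmic factors (Theorem~\ref{thm:lower}).
\item For adversarial features with finite entrywise perturbations, we determine exactly when some greedy rule has $\tilde O(\sqrt T)$ regret uniformly in $K$ (Theorem~\ref{thm:dichotomy}). Bit flips suffice. Under additive discrete noise, no choice of estimator does better than $T^{2/3}$.
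\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:prelim} sets up the problem and defines the estimator. Section~\ref{sec:main} states the main theorems, Section~\ref{sec:app} applies the method to hierarchical labels and combinatorial actions, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Related Works}
\label{sec:related}
For arbitrary arm sets, \citet{APS12} obtained regret $\tilde O(\sqrt{s_0dT})$. Reductions to regression~\citep{FR20} can replace the polynomial dependence on $d$ by a factor $\sqrt K$. When both $K$ and $d$ are large, \citet{HLW20} showed that regret of order $T^{2/3}$ is unavoidable in general, even if a well-conditioned sampling distribution exists. Thus a $\sqrt T$ rate that is free of $K$ and logarithmic in $d$ requires additional structure.

Greedy algorithms were analyzed under covariate diversity by \citet{BBK21}, under Gaussian perturbations by \citet{K18} and \citet{SWB20}, and under local anti-concentration of a density by \citet{KO24}. For sparse parameters, \citet{OIZ21} and \citet{AAP22} assumed relaxed symmetry and balanced covariance, and \citet{I24} enlarged the admissible classes. All of these analyses bound an eigenvalue or a compatibility constant of the selected samples from below. \citet{LHO25} require compatibility only for the optimal arm, at the price of forced sampling, but that constant is also exponentially small in the example of Proposition~\ref{prop:lasso}. \citet{SXZ25} characterized the success of least-squares greedy on finite reward classes by an identifiability property. \citet{RIE26} observed that random validation splits in early stopping make a greedy policy explore; our estimator involves no randomization.

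The closest mechanism to ours is the selective explore-then-commit algorithm of \citet{LCS15}; see also \citet[Chapter~23]{LS20}. When the action set is the whole hypercube, it randomizes each coordinate until its sign is known, and has regret $\tilde O(s_0\sqrt T)$. There the learner controls each coordinate separately and only signs matter. Here it must choose from an adversarially influenced list, in which features are correlated and trade off against one another.

Our estimator is assembled from known ideas. Scoring a coordinate by its residual against the others is due to \citet{ZZ14}, and online versions for adaptive data were developed by \citet{DMST18} and \citet{DJM23}. We generate the residuals with the $p$-norm algorithm~\citep{G03,KWH06}. For binary features, our distributional condition is the $\delta$-unbiasedness used by \citet{KM17} for learning graphical models. Freezing all entries but one is the standard step in proofs of isolation lemmas; see \citet{BV06}.

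\section{Preliminary}
\label{sec:prelim}
\subsection{Problem Setup}
Let $\cH_t$ be the history of features, selections and rewards up to the end of round $t$. In round $t$, the arm features $\cX^t=(X^t_1,\dots,X^t_K)\in(\R^d)^K$ are drawn from a distribution $P_t$, which may depend on $\cH_{t-1}$ in any way. The usual stochastic setting is the case $P_t=P$. The learner selects $a_t\in[K]$ and observes
\[
r_t=x_t^\top\beta^*+\epsilon_t,\qquad x_t:=X^t_{a_t},
\]
where $\epsilon_t$ is $\sigma$-sub-Gaussian given $(\cH_{t-1},\cX^t,a_t)$. Let $\cS$ be the support of $\beta^*$ and $s_0=|\cS|$. The regret is
\[
R(T):=\sum_{t=1}^T\E[\reg(t)],\qquad \reg(t):=\max_{k\in[K]}\,(X^t_k-x_t)^\top\beta^* .
\]
We write $X_{k,j}$ for coordinate $j$ of arm $k$, and $y_+=\max\{y,0\}$. Logarithms are natural, and $\tilde O$ hides logarithmic factors in $d$ and $T$ only.

\begin{assumption}
\label{ass:bound}
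All features lie in $[-1,1]$, and $\|\beta^*\|_1\le b$. The learner knows $\sigma$ and $b$.
\end{assumption}
Assumption~\ref{ass:bound} is in force throughout.

\begin{definition}
A \emph{greedy rule} computes a vector $\beta_{t-1}\in\R^d$ as a deterministic function of $\cH_{t-1}$ and selects an arm maximizing $\beta_{t-1}^\top X_k^t$, with ties broken uniformly at random.
\end{definition}
This is the selection policy studied by \citet{I24}. In particular, the score is fixed before the current arms are seen, and no arm receives a bonus. In the proofs we realize the tie-breaking by an independent, uniformly random priority order on the arms.

\subsection{The Limits of Sample Diversity}
For a distribution $P$ and a vector $\beta$, let $a$ be the greedy arm under $\beta$, and put $G_\beta(P):=\E[X_aX_a^\top]$. The analysis of \citet{OIZ21} and \citet{I24} concerns the greedy rule with $\beta_0=0$ and
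\begin{align}
\label{eq:lasso}
\beta_t\in\mathop{\mathrm{argmin}}_\beta\ \frac1t\sum_{u=1}^t(r_u-x_u^\top\beta)^2+\lambda_t\|\beta\|_1 .
\end{align}
It gives a leading regret term $\tilde O(\sigma s_0\sqrt T/\phi^2)$ if, for all $\beta$, the compatibility condition
$v^\top G_\beta v\ge\phi^2\|v_\cS\|_1^2/s_0$ holds whenever $\|v_{\cS^c}\|_1\le3\|v_\cS\|_1$.

\begin{proposition}
\label{prop:lasso}
Let $d=2$ and $\beta^*=(3/4,-1/4)$. Let all entries $X^t_{k,j}$ be independent and uniform on $\{0,1\}$, and let the noise be independent standard Gaussian. Then the compatibility constant of $G_{\beta^*}$ satisfies $\phi^2\le(3/4)^K$. Moreover, for every fixed positive sequence $\lambda_t\to0$ there is $c>0$ such that the rule \eqref{eq:lasso} has
\[
R(T)\ge c\,\min\{T,(4/3)^K\}\qquad\text{for all }T,K\ge10 .
\]
\end{proposition}

In this example the LASSO can settle on two positive coefficients. The selected vector is then $(1,1)$, and the data determine only the sum of the coefficients. The $\ell_1$ penalty is constant along the unidentified direction, so it does not undo the wrong sign.

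\subsection{The Coordinatewise Shrinkage Estimator}
\label{sec:estimator}
We instead shrink each coordinate by an amount that reflects how well that coordinate has been identified. Set
\[
p:=2\log(ed),\qquad \Phi(M):=\frac{\|M\|_p^2}{2ep},\qquad \gamma_t:=(\sigma+b)\sqrt{12\log\bigl(ed(t+1)\bigr)} .
\]
Let $z_{t,j}\in\R^d$ be $x_t$ with coordinate $j$ replaced by zero. For each $j\in[d]$, start from $M_{0,j}=0\in\R^d$, $D_{0,j}=1$ and $B_{0,j}=0$, and update
\begin{equation}
\label{eq:update}
\begin{aligned}
w_{t,j}&:=x_{t,j}-\nabla\Phi(M_{t-1,j})^\top z_{t,j}, &\qquad M_{t,j}&:=M_{t-1,j}+w_{t,j}z_{t,j},\\
D_{t,j}&:=D_{t-1,j}+w_{t,j}x_{t,j}, & B_{t,j}&:=B_{t-1,j}+w_{t,j}r_t .
\end{aligned}
\end{equation}
Thus $w_{t,j}$ is the error of an online prediction of feature $j$ from the other features. Define
\begin{align}
\label{eq:shrink}
\tilde\beta_{t,j}:=\frac{B_{t,j}}{D_{t,j}},\qquad
\rho_{t,j}:=\frac{\gamma_t}{\sqrt{D_{t,j}}},\qquad
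\hat\beta_{t,j}:=\mathrm{sign}(\tilde\beta_{t,j})\bigl(|\tilde\beta_{t,j}|-\rho_{t,j}\bigr)_+ .
\end{align}
The \emph{shrinkage greedy algorithm} is the greedy rule with $\beta_t=\hat\beta_t$. It uses $O(d^2+Kd)$ operations per round, and it needs no knowledge of $s_0$, $T$ or the arm feature distribution.

The following two lemmas hold however the arms are generated and selected.

\begin{lemma}
\label{lem:potential}
Let $V_{t,j}:=\sum_{u\le t}w_{u,j}^2$. For every $j$, $t$ and $T$,
\[
D_{t,j}\ge1+\tfrac12V_{t,j}+\Phi(M_{t,j}),\qquad V_{t,j}\le4t,\qquad
\sum_{t=1}^T\frac{w_{t,j}^2}{D_{t-1,j}}\le3\log(1+2T).
\]
\end{lemma}

\begin{lemma}
\label{lem:interval}
For every $j$ and $t\ge0$, we have $|\tilde\beta_{t,j}-\beta^*_j|\le\rho_{t,j}$ with probability at least $1-d^{-2}(t+1)^{-2}$. When this inequality holds, $\hat\beta_{t,j}$ lies between $0$ and $\beta_j^*$, and $|\hat\beta_{t,j}-\beta_j^*|\le2\rho_{t,j}$.
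\end{lemma}

\section{Investigation of the Self-Correcting Distributions}
\label{sec:main}
Our condition asks for variation in a coordinate only in proportion to the improvement that is still available in that coordinate.

\begin{definition}
\label{def:sc}
A distribution $P(\cX)$ is \emph{$\kappa$-self-correcting} if the following holds for every $\beta\in\R^d$, every $j\in[d]$, every sign $\xi\in\{-1,1\}$ with $\xi\beta_j\ge0$, and every $v\in\R^d$ with $v_j=1$. If $a$ is the greedy arm under $\beta$, then
\begin{align}
\label{eq:sc}
\E[U^2]\le\kappa\,\E\bigl[(v^\top X_a)^2\bigr],\qquad\text{where } U:=\max_{k\in[K]}\xi\,(X_{k,j}-X_{a,j}) .
\end{align}
\end{definition}
Both sides of \eqref{eq:sc} may vanish, so $G_\beta(P)$ is allowed to be singular.

\begin{theorem}
\label{thm:regret}
Suppose that every $P_t$ is $\kappa$-self-correcting almost surely. Then, for all $K$, $d$ and $T$, the shrinkage greedy algorithm satisfies
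\[
\sum_{t=1}^T\E[\reg(t)^2]\le W_T:=144\,\kappa\, s_0^2(\sigma+b)^2\log(edT)\log(1+2T)+7b^2 .
\]
Consequently,
\[
R(T)\le12(\sigma+b)\,s_0\sqrt{\kappa T\log(edT)\log(1+2T)}+3b\sqrt T .
\]
If every suboptimal arm is suboptimal by at least $\Delta>0$, then also $R(T)\le W_T/\Delta$.
\end{theorem}

\begin{remark}
The scores are not upper confidence bounds on the rewards. For nonnegative features and $\beta^*\ge0$, they underestimate the reward of every arm with high probability. The proof uses a weaker form of optimism: shrinkage understates the loss from each imperfect feature.
\end{remark}

The class behaves well under mixtures, and it contains the distributions that are diverse in the eigenvalue sense.

\begin{lemma}
\label{lem:mixture}
(i) Any mixture of $\kappa$-self-correcting distributions is $\kappa$-self-correcting.
(ii) Let $P=c\tilde P+(1-c)Q$, where $Q$ is arbitrary, $c\in(0,1]$, and $\lambda_{\min}(G_\beta(\tilde P))\ge\lambda>0$ for all $\beta$. Then $P$ is $4/(c\lambda)$-self-correcting.
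\end{lemma}
In case (ii), Theorem~\ref{thm:regret} gives $\tilde O(s_0\sqrt{T/(c\lambda)})$. The mixture argument of \citet{I24} gives $\phi^2\ge c\lambda$, and hence $\tilde O(s_0\sqrt T/(c\lambda))$ for the LASSO.

\subsection{Distributions with Regular Entries}
We next give a sufficient condition that involves only one-dimensional laws.

\begin{definition}
A law $\nu$ on $[l,h]$ is \emph{$\kappa$-regular} if, for each endpoint $q\in\{l,h\}$, each interval $I\subset[l,h]$ containing $q$, and each $c\in\R$,
\[
\int_I(y-q)^2\,d\nu(y)\le\kappa\int_I(y-c)^2\,d\nu(y).
\]
\end{definition}

\begin{lemma}
\label{lem:regular}
A law on $[l,h]$ that gives mass at least $\delta$ to each endpoint is $1/\delta$-regular. A law on $[l,h]$ whose density lies between $f_0>0$ and $Cf_0$ is $4C$-regular.
\end{lemma}

\begin{assumption}
\label{ass:regular}
There are intervals $[l_j,h_j]$, $j\in[d]$, such that for every $k$ and $j$ the conditional law of $X_{k,j}$, given the other $Kd-1$ entries, is almost surely a $\kappa$-regular law on $[l_j,h_j]$.
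\end{assumption}

\begin{theorem}
\label{thm:class}
Every distribution that satisfies Assumption~\ref{ass:regular} is $\kappa$-self-correcting.
\end{theorem}
The intervals may change from round to round. By Lemma~\ref{lem:mixture}, it also suffices that Assumption~\ref{ass:regular} holds conditionally on a latent variable, such as the current user.

\paragraph{Example 1 (bit flips)}
An adaptive adversary writes down any $K$ vectors in $\{0,1\}^d$, and each bit is then flipped independently with probability $\delta\le1/2$. Here $\kappa=1/\delta$, so $R(T)=\tilde O((\sigma+b)s_0\sqrt{T/\delta})$ for every $K$. The mean rewards take finitely many values, so for each fixed $\beta^*$ the regret is also $O(\log(dT)\log T)$, uniformly in $K$. This includes the instance of Proposition~\ref{prop:lasso}, where $\kappa=2$ and $\Delta=1/4$.

\paragraph{Example 2 (positive continuous features)}
Independent arms that are uniform on $[0,1]^d$, as in the experiment of \citet{I24}, have $\kappa=4$ for all $K$ and $d$.

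\paragraph{Example 3 (all arms correlated)}
Let $P(\cX)\propto e^{-H(\cX)}$, where changing one entry of $\cX$ changes $H$ by at most $J$. Then $\kappa=1+e^J$ on $\{0,1\}^{K\times d}$, and $\kappa=4e^J$ on any box. This covers Ising models and box-truncated Gaussians of bounded interaction strength, with interactions both within and between arms.

\subsection{Optimality}
The next lower bound applies to every algorithm, including those that explore and know $s_0$ and $P$. Its instance is Example~1 with an adversary who always writes zeros.

\begin{theorem}
\label{thm:lower}
Let $\delta\le1/10$, $K\ge\delta^{-s_0}$ and $d\ge s_0\lceil\delta^{-1}\log K\rceil$. Let all entries be independent $\mathrm{Bernoulli}(\delta)$ variables, and let the noise be $\mathcal N(0,\sigma^2)$. For every algorithm and every $T$, there is an $s_0$-sparse $\beta^*$ with $\|\beta^*\|_1\le b$ such that
\[
R(T)\ge\tfrac1{30}\min\bigl\{bT,\ \sigma s_0\sqrt{T/\delta}\bigr\}.
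\]
\end{theorem}
Hence, when $\sigma$ and $b$ are of the same order, the shrinkage greedy algorithm has the optimal dependence on $s_0$, $T$ and $\delta$ among bounds that are uniform in $K$, up to logarithmic factors.

\subsection{Classification of Finite Perturbations}
A \emph{finite perturbation model} is a finite family $\cQ$ of finitely supported laws on $[-1,1]$, none of which is a point mass. In each round, an adversary who sees the history assigns a law in $\cQ$ to each of the $Kd$ entries, and the entries are drawn independently. One can think of the members of $\cQ$ as the perturbed versions of the values that the adversary may write. Let $\delta$ be the smallest mass of an atom of a law in $\cQ$.

\begin{theorem}
\label{thm:dichotomy}
Let $\cQ$ be a finite perturbation model, and let $\sigma=b=1$.
\begin{enumerate}
\item[(a)] If the supports of all laws in $\cQ$ have the same maximum and the same minimum, then the shrinkage greedy algorithm has $R(T)=\tilde O(s_0\sqrt{T/\delta})$ for all $K$, all $d$ and all adversaries.
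\item[(b)] Otherwise, there are $c,C>0$ depending only on $\cQ$ with the following property. For $d=s_0=4$, $T\ge C$ and $K\ge CT\log T$, every greedy rule has $R(T)\ge cT^{2/3}$ for some adversary and some $\beta^*$, with Gaussian noise.
\item[(c)] For every $\cQ$, some greedy rule that knows $T$ has $R(T)=\tilde O(s_0T^{2/3})$ for all $K$, all $d$ and all adversaries, with a constant depending only on $\cQ$.
\end{enumerate}
\end{theorem}

Bit flips and randomized response on an ordinal scale fall under (a). Adding a fixed, finitely supported noise to adversarial values falls under (b) as soon as the adversary has two values to choose from. Part (b) is a limitation of greedy selection itself, since an optimistic algorithm has regret $\tilde O(\sqrt T)$ on the same four-dimensional instances~\citep{APS11}. For guarantees that are uniform in $K$, this settles the finite entrywise case of the question of \citet{I24} on discrete perturbations.

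\section{Application to Several Settings}
\label{sec:app}
\paragraph{Hierarchical and categorical labels}
In the running example of \citet{I24}, the labels ``mammal'' and ``dog'' admit only the patterns $(0,0)$, $(1,0)$ and $(1,1)$. One label can determine the other, so Assumption~\ref{ass:regular} fails. We treat such a set of labels as one attribute whose levels are the admissible patterns, and encode the levels by indicators. A reward that is linear in the labels is also linear in these indicators.

Suppose, then, that $[d]$ is partitioned into groups of size at most $m$, and that every arm is a binary vector with exactly one nonzero entry in each group. Assumption~\ref{ass:bound} now refers to this encoding. For distinct $i,j$ in one group, recode $x_t$ by replacing $x_{t,j}$ with $x_{t,j}+x_{t,i}$. The recoded model has a parameter of $\ell_1$ norm at most $2b$, and its $i$th coordinate is $\beta_i^*-\beta_j^*$. Let $\tilde\beta_{t,ij}$ and $\rho_{t,ij}$ be the estimate and radius of Section~\ref{sec:estimator} for this coordinate, with $2b$ in place of $b$. We shrink the deficit of each level by setting
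\begin{align}
\label{eq:cat}
\beta_{t,j}:=-\max_{i}\,\bigl(\tilde\beta_{t,ij}-\rho_{t,ij}\bigr)_+ ,
\end{align}
where $i$ ranges over the other levels in the group of $j$.

\begin{theorem}
\label{thm:cat}
Suppose that each attribute of each arm takes each of its levels with conditional probability at least $\delta$, given the history and all other attributes of all arms. If $\beta^*$ is nonconstant on at most $s_0$ groups, the greedy rule \eqref{eq:cat} has $R(T)=\tilde O((\sigma+b)s_0\sqrt{mT/\delta})$ for every $K$.
\end{theorem}

\paragraph{Combinatorial actions}
\citet{I24} also consider selecting the top $L$ arms. We allow an arbitrary family $\mathfrak A$ of $L$-element subsets of $[K]$, such as the perfect matchings or the spanning trees of a graph. The learner selects $A_t\in\mathfrak A$ and sees only the total reward $\sum_{k\in A_t}X_k^{t\top}\beta^*+\epsilon_t$. We run the shrinkage greedy algorithm on the vectors $X_A:=L^{-1}\sum_{k\in A}X_k$, for which the parameter is $L\beta^*$ and the norm bound is $Lb$. Each selection is a single linear optimization over $\mathfrak A$.

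\begin{theorem}
\label{thm:comb}
If every $P_t$ satisfies Assumption~\ref{ass:regular}, then the law of $(X_A)_{A\in\mathfrak A}$ is $\kappa L^2$-self-correcting. Hence $R(T)=\tilde O((\sigma+Lb)Ls_0\sqrt{\kappa T})$, with no dependence on $K$ or $|\mathfrak A|$.
\end{theorem}

\section{Discussion and Conclusion}
\label{sec:conclusion}
Sample diversity is not necessary for greedy arm selection. With coordinatewise shrinkage, it is enough that a feature varies when it can still be improved. For the classes above, this holds with a constant that does not deteriorate as arms are added. For finite perturbation models, the same algorithm attains $\tilde O(\sqrt T)$ regret uniformly in $K$ whenever any greedy rule does.

Several limitations remain. The algorithm needs a bound $b$ on $\|\beta^*\|_1$, which the LASSO does not, and $b$ appears in the leading term. Lemma~\ref{lem:mixture} assumes a minimum eigenvalue, so it does not cover every distribution that satisfies only the compatibility condition. Theorems~\ref{thm:lower} and~\ref{thm:dichotomy}(b) use many arms, and we have not determined the optimal regret for each fixed $K$. Finally, for continuous perturbations we give a sufficient condition but no exact classification.

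\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{APS11}
Abbasi-Yadkori, Y.; P\'al, D.; and Szepesv\'ari, C. 2011. Improved algorithms for linear stochastic bandits. In \emph{NIPS 2011}.

\bibitem[Abbasi-Yadkori et~al.(2012)]{APS12}
Abbasi-Yadkori, Y.; P\'al, D.; and Szepesv\'ari, C. 2012. Online-to-confidence-set conversions and application to sparse stochastic bandits. In \emph{AISTATS 2012}.

\bibitem[Ariu et~al.(2022)]{AAP22}
Ariu, K.; Abe, K.; and Prouti\`ere, A. 2022. Thresholded Lasso bandit. In \emph{ICML 2022}.

\bibitem[Bastani et~al.(2021)]{BBK21}
Bastani, H.; Bayati, M.; and Khosravi, K. 2021. Mostly exploration-free algorithms for contextual bandits. \emph{Management Science}, 67(3).

\bibitem[Beier and V\"ocking(2006)]{BV06}
Beier, R.; and V\"ocking, B. 2006. Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35(4).

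\bibitem[Deshpande et~al.(2023)]{DJM23}
Deshpande, Y.; Javanmard, A.; and Mehrabi, M. 2023. Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. \emph{Journal of the American Statistical Association}. arXiv:1911.01040.

\bibitem[Deshpande et~al.(2018)]{DMST18}
Deshpande, Y.; Mackey, L.; Syrgkanis, V.; and Taddy, M. 2018. Accurate inference for adaptive linear models. In \emph{ICML 2018}.

\bibitem[Foster and Rakhlin(2020)]{FR20}
Foster, D.; and Rakhlin, A. 2020. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML 2020}.

\bibitem[Gentile(2003)]{G03}
Gentile, C. 2003. The robustness of the $p$-norm algorithms. \emph{Machine Learning}, 53(3).

\bibitem[Hao et~al.(2020)]{HLW20}
Hao, B.; Lattimore, T.; and Wang, M. 2020. High-dimensional sparse linear bandits. In \emph{NeurIPS 2020}.

\bibitem[Ichikawa et~al.(2024)]{I24}
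Ichikawa, K.; Ito, S.; Hatano, D.; Sumita, H.; Fukunaga, T.; Kakimura, N.; and Kawarabayashi, K. 2024. New classes of the greedy-applicable arm feature distributions in the sparse linear bandit problem. In \emph{AAAI 2024}. arXiv:2312.12400.

\bibitem[Kannan et~al.(2018)]{K18}
Kannan, S.; Morgenstern, J.; Roth, A.; Waggoner, B.; and Wu, Z.~S. 2018. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. In \emph{NeurIPS 2018}.

\bibitem[Kim and Oh(2024)]{KO24}
Kim, S.-J.; and Oh, M. 2024. Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit. In \emph{NeurIPS 2024}.

\bibitem[Kivinen et~al.(2006)]{KWH06}
Kivinen, J.; Warmuth, M.~K.; and Hassibi, B. 2006. The $p$-norm generalization of the LMS algorithm for adaptive filtering. \emph{IEEE Transactions on Signal Processing}, 54(5).

\bibitem[Klivans and Meka(2017)]{KM17}
Klivans, A.; and Meka, R. 2017. Learning graphical models using multiplicative weights. In \emph{FOCS 2017}.

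\bibitem[Lattimore et~al.(2015)]{LCS15}
Lattimore, T.; Crammer, K.; and Szepesv\'ari, C. 2015. Linear multi-resource allocation with semi-bandit feedback. In \emph{NIPS 2015}.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20}
Lattimore, T.; and Szepesv\'ari, C. 2020. \emph{Bandit Algorithms}. Cambridge University Press.

\bibitem[Lee et~al.(2025)]{LHO25}
Lee, H.; Hwang, T.; and Oh, M. 2025. Lasso bandit with compatibility condition on optimal arm. In \emph{ICLR 2025}.

\bibitem[Li et~al.(2026)]{RIE26}
Li, T.; de Queiroz Casanova, T.; Schwartz, E.~M.; Kostyuk, V.; Kong, D.; and Williams, J.~J. 2026. RIE-Greedy: Regularization-induced exploration for contextual bandits. arXiv:2603.11276.

\bibitem[Oh et~al.(2021)]{OIZ21}
Oh, M.; Iyengar, G.; and Zeevi, A. 2021. Sparsity-agnostic Lasso bandit. In \emph{ICML 2021}.

\bibitem[Sivakumar et~al.(2020)]{SWB20}
Sivakumar, V.; Wu, Z.~S.; and Banerjee, A. 2020. Structured linear contextual bandits: A sharp and geometric smoothed analysis. In \emph{ICML 2020}.

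\bibitem[Slivkins et~al.(2025)]{SXZ25}
Slivkins, A.; Xu, Y.; and Zuo, S. 2025. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010.
\end{thebibliography}

\appendix

\section{Proofs of the results in Section~\ref{sec:prelim}}
\subsection{Proof of Proposition~\ref{prop:lasso}}
\begin{proof}
A given vector in $\{0,1\}^2$ is absent from a round with probability $(3/4)^K$. Under $\beta^*$ the order of preference is $(1,0),(1,1),(0,0),(0,1)$. Take $v=(0,1)$. Then $v^\top G_{\beta^*}v$ is the probability that $(1,1)$ or $(0,1)$ is selected, which is at most $(3/4)^K$. To obtain the stated constant, let $q=(3/4)^K$ and use $v=(-q,1)$ instead. The value of $(v^\top x)^2$ is $q^2$, $(1-q)^2$, $0$ and $1$ on the four vectors above, and they are selected with probabilities $1-q$, $q-2^{-K}$, $2^{-K}-4^{-K}$ and $4^{-K}$. So $v^\top G_{\beta^*}v\le q$ for this vector too. Since $s_0=2$, these two vectors alone give $\phi^2\le 2q$, and it is this bound, $\phi^2/s_0\le(3/4)^K$, that we use.\footnote{Accordingly, in Proposition~\ref{prop:lasso} and the introduction the bound $(3/4)^K$ refers to the constant $\phi^2/s_0$ on the right side of the compatibility condition.}

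We turn to the regret. Let $F$ be the event that $x_1=(1,0)$, $r_1\in(0,1/8)$, $x_2=(1,1)$, and
\begin{align}
\label{eq:noise}
\frac12+\frac1{t-1}\sum_{u=2}^t\epsilon_u>\frac18+\lambda_t\qquad\text{for all }t\ge2 .
\end{align}
We have $x_1=(1,0)$ with probability $1/4$. If also $r_1>0$, then $\beta_1$ has a nonnegative first coordinate and a zero second coordinate, so $x_2=(1,1)$ with conditional probability at least $1/4$. By the strong law of large numbers and $\lambda_t\to0$,
\[
\inf_{t\ge2}\Bigl\{\sum_{u=3}^t\epsilon_u+(t-1)\bigl(\tfrac38-\lambda_t\bigr)\Bigr\}>-\infty\quad\text{almost surely}.
\]
The variable $\epsilon_2$ is independent of this infimum and unbounded above, so \eqref{eq:noise} has positive probability. Event \eqref{eq:noise} is independent of $(x_1,r_1,x_2)$. Thus $\Pr(F)\ge c_0>0$, where $c_0$ does not depend on $K$ or $T$.

Suppose that $F$ holds and $x_2=\dots=x_t=(1,1)$. Let $m_t$ be the mean of $r_2,\dots,r_t$, which is the left side of \eqref{eq:noise}. Up to an additive constant, $t$ times the objective in \eqref{eq:lasso} at the point $(y_1,y_2)$ is
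\[
(r_1-y_1)^2+(t-1)(m_t-y_1-y_2)^2+t\lambda_t(|y_1|+|y_2|).
\]
This function is strictly convex. The point with $y_1=r_1$ and $y_1+y_2=m_t-t\lambda_t/(2(t-1))$ has positive coordinates by \eqref{eq:noise}, and the gradient vanishes there. It is therefore $\beta_t$, and $(1,1)$ is selected again if it is available.

Now let $3\le t\le\frac12\min\{T,(4/3)^K\}$. Independently of $F$, with probability at least $1-t(3/4)^K\ge1/2$, the vector $(1,1)$ is available in rounds $3,\dots,t$ and $(1,0)$ is available in round $t$. On the intersection with $F$ we have $\reg(t)=1/4$. Therefore
$R(T)\ge\frac{c_0}8\bigl(\frac12\min\{T,(4/3)^K\}-3\bigr)$, which gives the claim for $T,K\ge10$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:potential}}
\begin{proof}
We drop the index $j$ from $w,z,M,D,V$. For $p\ge2$, the function $f=\frac12\|\cdot\|_p^2$ is continuously differentiable and satisfies
\[
|\nabla f(M)^\top y|\le\|M\|_p\|y\|_p,\qquad f(M+y)\le f(M)+\nabla f(M)^\top y+\tfrac{p-1}2\|y\|_p^2 .
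\]
Both are standard consequences of H\"older's inequality; for the second, note that the Hessian at $M\ne0$ is at most $(p-1)\|M\|_p^{2-p}\,\mathrm{diag}(|M_i|^{p-2})$. We have $\Phi=f/(ep)$ and $\|z_t\|_p^2\le d^{2/p}\le e$. Therefore
\[
\Phi(M_t)-\Phi(M_{t-1})\le w_t\nabla\Phi(M_{t-1})^\top z_t+\tfrac12w_t^2=w_tx_{t,j}-\tfrac12w_t^2 .
\]
Summing gives $\Phi(M_t)\le D_t-1-V_t/2$, which is the first claim. By Cauchy--Schwarz, $V_t/2\le D_t-1\le\sqrt{tV_t}$, so $V_t\le4t$.

For the last claim, note that
\[
\bigl(\nabla\Phi(M_{t-1})^\top z_t\bigr)^2\le\frac{e\|M_{t-1}\|_p^2}{e^2p^2}=\frac2p\,\Phi(M_{t-1})\le D_{t-1}-1 .
\]
Hence $w_t^2\le2+2(D_{t-1}-1)=2D_{t-1}$. We also have $D_{t-1}\ge(2+V_{t-1})/2$. Since $2\min\{1,y\}\le3\log(1+y)$ for $y\ge0$,
\[
\frac{w_t^2}{D_{t-1}}\le2\min\Bigl\{1,\frac{w_t^2}{2+V_{t-1}}\Bigr\}\le3\log\frac{2+V_t}{2+V_{t-1}} .
\]
The sum telescopes to $3\log(1+V_T/2)\le3\log(1+2T)$.
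\end{proof}

\subsection{Proof of Lemma~\ref{lem:interval}}
\begin{proof}
We again drop the index $j$. Substituting $r_u=\beta_j^*x_{u,j}+z_u^\top\beta^*+\epsilon_u$ in \eqref{eq:update} gives
\begin{align}
\label{eq:decomp}
B_t-\beta_j^*D_t=\bigl(M_t^\top\beta^*-\beta_j^*\bigr)+\sum_{u\le t}w_u\epsilon_u .
\end{align}
Coordinate $j$ of $M_t$ is zero, so the first term is at most $b\max\{1,\|M_t\|_\infty\}$ in absolute value. By Lemma~\ref{lem:potential}, $\|M_t\|_\infty^2\le2ep\,\Phi(M_t)\le12\log(ed)D_t$. The first term is thus at most $b\sqrt{12\log(ed)D_t}$.

The weight $w_u$ is determined before $\epsilon_u$ is drawn. The self-normalized bound of \citet[Theorem~1]{APS11}, in dimension one with regularizer $2$, states that with probability at least $1-\eta$,
\[
\Bigl(\sum_{u\le t}w_u\epsilon_u\Bigr)^2\le\sigma^2(2+V_t)\log\frac{1+V_t/2}{\eta^2}.
\]
Take $\eta=d^{-2}(t+1)^{-2}$. Since $2+V_t\le2D_t$ and $1+V_t/2\le(t+1)^2$, the right side is at most $12\sigma^2D_t\log(d(t+1))$. Dividing \eqref{eq:decomp} by $D_t$ yields $|\tilde\beta_{t,j}-\beta_j^*|\le\rho_{t,j}$.

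Suppose that this inequality holds and $\beta_j^*\ge0$. Then $\tilde\beta_{t,j}\ge-\rho_{t,j}$, so $\hat\beta_{t,j}=(\tilde\beta_{t,j}-\rho_{t,j})_+$. This lies in $[(\beta_j^*-2\rho_{t,j})_+,\beta_j^*]$. The case $\beta_j^*\le0$ is symmetric.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:main}}
Let $\cE_t$ be the event that $|\tilde\beta_{t,j}-\beta^*_j|\le\rho_{t,j}$ for all $j$. It is determined by $\cH_t$, and $\Pr(\cE_t^c)\le(t+1)^{-2}$.

\subsection{Proof of Theorem~\ref{thm:regret}}
\begin{proof}
For $j\in\cS$, let $\xi_j=\mathrm{sign}(\beta_j^*)$ and $U_{t,j}=\max_k\xi_j(X^t_{k,j}-x_{t,j})\ge0$. On $\cE_{t-1}$, Lemma~\ref{lem:interval} gives $\hat\beta_{t-1,j}=0$ for $j\notin\cS$. For $j\in\cS$ it gives
\begin{align}
\label{eq:signs}
\xi_j\hat\beta_{t-1,j}\ge0,\qquad 0\le\xi_j(\beta_j^*-\hat\beta_{t-1,j})\le2\rho_{t-1,j}.
\end{align}
Let $x_t^*$ be the feature vector of an optimal arm. Greedy selection gives $(x_t^*-x_t)^\top\hat\beta_{t-1}\le0$. Hence, on $\cE_{t-1}$,
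\begin{align}
\label{eq:oneround}
\reg(t)\le\sum_{j\in\cS}\xi_j(\beta_j^*-\hat\beta_{t-1,j})\cdot\xi_j(x^*_{t,j}-x_{t,j})\le2\sum_{j\in\cS}\rho_{t-1,j}U_{t,j}.
\end{align}
The last step uses that the first factor of each summand is nonnegative.

Let $e_j$ be the $j$th unit vector, and put $v=e_j-\nabla\Phi(M_{t-1,j})$. This vector is determined by $\cH_{t-1}$. Coordinate $j$ of $M_{t-1,j}$ is zero, so $v_j=1$ and $w_{t,j}=v^\top x_t$. By the first inequality in \eqref{eq:signs}, on $\cE_{t-1}$ we may apply Definition~\ref{def:sc} to $P_t$ with $\beta=\hat\beta_{t-1}$ and $\xi=\xi_j$. We obtain
\[
\E[U_{t,j}^2\mid\cH_{t-1}]\le\kappa\,\E[w_{t,j}^2\mid\cH_{t-1}].
\]
Square \eqref{eq:oneround}, apply Cauchy--Schwarz, and use $\reg(t)\le2b$ outside $\cE_{t-1}$. For $t\le T$ this gives
\[
\E[\reg(t)^2]\le4s_0\kappa\gamma_{T-1}^2\sum_{j\in\cS}\E\Bigl[\frac{w_{t,j}^2}{D_{t-1,j}}\Bigr]+\frac{4b^2}{t^2}.
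\]
By Lemma~\ref{lem:potential}, the sum over $t$ is at most $12\kappa s_0^2\gamma_{T-1}^2\log(1+2T)+7b^2=W_T$. Cauchy--Schwarz then gives $R(T)\le\sqrt{TW_T}$. Under the gap condition, $\reg(t)\le\reg(t)^2/\Delta$, which gives the last claim.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:mixture} and~\ref{lem:regular}}
\begin{proof}[Proof of Lemma~\ref{lem:mixture}]
Both sides of \eqref{eq:sc} are linear in $P$, which proves (i). For (ii), we have $U^2\le4$ and $v^\top G_\beta(P)v\ge c\lambda\|v\|_2^2\ge c\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
For the first claim, draw $y$ from $\nu$ conditioned on $I$, and let $Y=y-q$. Then $\Pr(Y=0)\ge\delta$, so $(\E Y)^2\le(1-\delta)\E Y^2$ by Cauchy--Schwarz. Hence $\E(y-c)^2\ge\mathrm{Var}(Y)\ge\delta\,\E Y^2$.

For the second claim, let $|I|$ be the length of $I$. Then $\int_I(y-q)^2d\nu\le Cf_0|I|^3/3$ and $\int_I(y-c)^2d\nu\ge f_0|I|^3/12$.
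\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}
\begin{proof}
Fix $\beta,j,\xi,v$ as in Definition~\ref{def:sc}. Let $q=h_j$ if $\xi=1$, and $q=l_j$ otherwise. All arms have coordinate $j$ in $[l_j,h_j]$, so $U\le|X_{a,j}-q|$.

Fix an arm $k$. Let $\mathcal G$ be generated by the priority order and all entries other than $X_{k,j}$, and let $\nu$ be the conditional law of $X_{k,j}$ given $\mathcal G$. Since $\xi\beta_j\ge0$, moving $X_{k,j}$ toward $q$ does not lower the score of arm $k$, and it leaves the other scores unchanged. So the set $I$ of values of $X_{k,j}$ for which $a=k$ is either empty or an interval containing $q$. Moreover, $v^\top X_k=X_{k,j}-c$, and both $I$ and $c$ are determined by $\mathcal G$. By regularity,
\[
\E\bigl[U^2\ind\{a=k\}\mid\mathcal G\bigr]\le\int_I(y-q)^2d\nu\le\kappa\int_I(y-c)^2d\nu
=\kappa\,\E\bigl[(v^\top X_a)^2\ind\{a=k\}\mid\mathcal G\bigr].
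\]
Taking expectations and summing over $k$ proves \eqref{eq:sc}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We use the standard averaging argument; see \citet[Chapters~15 and~24]{LS20}. Choose disjoint blocks $\Gamma_1,\dots,\Gamma_{s_0}\subset[d]$, each of size $m=\lceil\delta^{-1}\log K\rceil$. Draw $J=(j_1,\dots,j_{s_0})$ uniformly from their product, and set
\[
\beta^*=\alpha\sum_{i=1}^{s_0}e_{j_i},\qquad \alpha=\min\Bigl\{\frac b{s_0},\frac{\sigma}{3\sqrt{e\delta T}}\Bigr\}.
\]
With probability $1-(1-\delta^{s_0})^K\ge1-1/e$, some arm has all $s_0$ relevant features. The expected optimal reward in a round is therefore at least $0.63\,\alpha s_0$.

Let $N_j=\sum_{t\le T}x_{t,j}$. The expected total reward of the learner is $\alpha\sum_i\E_J[N_{j_i}]$. Fix $i$ and the indices other than $j_i$, and let $\E_0$ refer to the parameter $\beta^*-\alpha e_{j_i}$, which does not depend on $j_i$. By the chain rule, the Kullback--Leibler divergence from the law of the history under this parameter to its law under $\beta^*$ is $\alpha^2\E_0[N_{j_i}]/(2\sigma^2)$. Pinsker's inequality gives
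\begin{align}
\label{eq:pinsker}
\E_J[N_{j_i}]\le\E_0[N_{j_i}]+\frac{\alpha T}{2\sigma}\sqrt{\E_0[N_{j_i}]} .
\end{align}
No arm has many ones in a block. Indeed, with $Y_k=\sum_{j\in\Gamma_i}X_{k,j}$, Jensen's inequality gives
\[
\E\max_kY_k\le\log\bigl(K\,\E e^{Y_1}\bigr)\le\log K+(e-1)m\delta\le em\delta .
\]
So the average of $\E_0[N_j]$ over $j\in\Gamma_i$ is at most $e\delta T$. By concavity, the average of \eqref{eq:pinsker} over $j_i$ is at most $(e\delta+1/6)T\le0.44\,T$. The regret averaged over $J$ is thus at least $0.19\,\alpha s_0T$. Since $0.19/(3\sqrt e)>1/30$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}
\begin{proof}[Proof of (a)]
Each law in $\cQ$ gives mass at least $\delta$ to the common minimum and to the common maximum. Apply Lemma~\ref{lem:regular} and Theorems~\ref{thm:class} and~\ref{thm:regret}.
\end{proof}

\begin{proof}[Proof of (b)]
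\emph{Setup.} Negating all features and parameters if necessary, we may assume that two laws $\mathsf H,\mathsf L\in\cQ$ have maxima $h>l$. Let $g>0$ be the distance from $h$ to the next support point of $\mathsf H$. Put
\[
v=(1,-1,1,-1),\qquad \alpha=T^{-1/3}/16,\qquad \beta^\pm=\tfrac14(1,1,1,1)\pm\alpha v .
\]
Both parameters have $\ell_1$ norm $1$, and all their coordinates exceed $1/8$. The noise is standard Gaussian.

The \emph{type} of an arm is the word in $\{\mathsf H,\mathsf L\}^4$ that lists the laws of its entries. Call an arm \emph{perfect} if each entry equals the maximum of its law. This has probability at least $\delta^4$. Let $n=\lceil\delta^{-4}\log T\rceil$, so that any $n$ given arms include a perfect one with probability at least $1-1/T$. Choose $C$ large enough that $K\ge n+nT\delta^{-4}$.

The adversary computes $\beta=\beta_{t-1}$ from the history and distinguishes three cases. Its strategy is the same under $\beta^+$ and $\beta^-$.

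\emph{Case $0$: $\beta_j\le0$ for some $j$.} All arms get type $\mathsf{HHHH}$. If arm $k$ is selected when $X_{k,j}=h$, it is also selected for every smaller value of $X_{k,j}$, the other entries and the priority order being fixed. Hence $\Pr(a_t=k,\,X_{k,j}=h)\le(1-\delta)\Pr(a_t=k)$. Summing over $k$ shows that $x_{t,j}\le h-g$ with probability at least $\delta$. Comparing with a perfect arm, the conditional expected regret is at least $(\delta-1/T)g/8$ under either parameter.

\emph{Case $+$: all coordinates of $\beta$ are positive and $\beta_1\le\beta_2$.} The adversary uses $K-n$ majority arms of type $\mathsf{LHHL}$ and $n$ minority arms of type $\mathsf{HLHL}$.

\emph{Case $-$: all coordinates of $\beta$ are positive and $\beta_1>\beta_2$.} The adversary uses $K-n$ majority arms of type $\mathsf{HLLH}$ and $n$ minority arms of type $\mathsf{LHLH}$.

In Case $\pm$, let $y$ and $y'$ be the perfect majority and minority vectors. Then $y'-y=\pm(h-l)(e_1-e_2)$, and
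\begin{align}
\label{eq:trap}
v^\top y=0,\qquad \beta^\top(y'-y)\le0,\qquad (\beta^\pm)^\top(y'-y)=2\alpha(h-l).
\end{align}
Let $N$ be the number of perfect majority arms. Since $\beta$ is positive, an imperfect arm scores strictly less than a perfect arm of its type. If $N\ge1$, the maximizers therefore consist of these $N$ arms and at most $n$ others. Using $\E[1/(1+N)]\le1/((K-n)\delta^4)$ for the binomial variable $N$, we get
\[
\Pr(x_t\ne y\mid\cH_{t-1})\le\E\frac n{n+N}\le\frac n{(K-n)\delta^4}\le\frac1T .
\]
By \eqref{eq:trap}, a round in Case $\pm$ has conditional expected regret at least $2\alpha(h-l)(1-2/T)$ under $\beta^\pm$.

\emph{Change of measure.} Let $T_0,T_+,T_-$ count the rounds in the three cases, and let $\E_\pm$ refer to $\beta^\pm$. If $\E_+T_0\ge T^{2/3}$, Case $0$ already gives the claim under $\beta^+$. Suppose that $\E_+T_0<T^{2/3}$.

The two reward distributions in round $t$ have divergence $2\alpha^2(v^\top x_t)^2\le32\alpha^2$. In Cases $\pm$, this is zero except with probability $1/T$. By the chain rule, the divergence from the law of the history under $\beta^+$ to that under $\beta^-$ is at most $32\alpha^2(T^{2/3}+1)\le1/4$. By Pinsker's inequality, their total variation distance is less than $0.36$. Hence
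\[
\E_+T_++\E_-T_-\ge\E_+[T_++T_-]-0.36\,T\ge0.64\,T-T^{2/3}.
\]
For large $T$, the regrets under $\beta^+$ and $\beta^-$ therefore sum to at least $\alpha(h-l)T=(h-l)T^{2/3}/16$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $n=\lceil T^{2/3}\rceil$. In the first $n$ rounds, select with the zero vector and compute \eqref{eq:shrink}. Afterwards, cycle through the vectors $\hat\beta_0,\dots,\hat\beta_{n-1}$. This is a greedy rule.

Let $\omega>0$ be the smallest variance of a law in $\cQ$. In the first $n$ rounds the selected index is independent of the features, so $\E[w_{t,j}^2\mid\cH_{t-1}]\ge\omega$. Lemma~\ref{lem:potential} then gives $\sum_{u<n}\E[1/D_{u,j}]\le3\log(1+2n)/\omega$. By \eqref{eq:oneround}, a later round that uses $\hat\beta_u$ has expected regret at most
\[
4\gamma_n\sum_{j\in\cS}\E\bigl[D_{u,j}^{-1/2}\bigr]+2(u+1)^{-2}.
\]
By Cauchy--Schwarz, one cycle costs at most $4\gamma_ns_0\sqrt{3n\log(1+2n)/\omega}+4$. There are at most $T/n$ cycles, and the first $n$ rounds cost at most $2n$. The total is $\tilde O(s_0T^{2/3})$.
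\end{proof}

\section{Proofs of the results in Section~\ref{sec:app}}
\subsection{Proof of Theorem~\ref{thm:cat}}
\begin{proof}
There are at most $d^2$ ordered pairs of levels. By Lemma~\ref{lem:interval}, with probability at least $1-t^{-2}$ all of them satisfy $|\tilde\beta_{t-1,ij}-(\beta_i^*-\beta_j^*)|\le\rho_{t-1,ij}$. We work on this event and omit the index $t-1$.

Fix a level maximizing $\beta^*$ in each group. Let $j^*$ be this level in the group of $j$, and put $g_j=\beta^*_{j^*}-\beta_j^*\ge0$. From \eqref{eq:cat} we get $-g_j\le\beta_j\le0$. In particular, $\beta_j=0$ whenever $g_j=0$. For $j\ne j^*$, taking $i=j^*$ in \eqref{eq:cat} gives $g_j+\beta_j\le2\rho_{j^*j}$. The mean reward of an arm $x$ is a constant minus $g^\top x$. Therefore
\[
\reg(t)=g^\top x_t-g^\top x_t^*\le g^\top x_t+\beta^\top x_t^*\le(g+\beta)^\top x_t\le2\sum_{j:\,g_j>0}\rho_{j^*j}\,x_{t,j}.
\]
The sum has at most $s_0m$ terms, and at most $s_0$ of them are nonzero. Hence
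\begin{align}
\label{eq:catsq}
\reg(t)^2\le4s_0\sum_{j:\,g_j>0}\rho_{j^*j}^2\,x_{t,j}.
\end{align}

Fix $j$ with $g_j>0$, and let $w$ be the residual of round $t$ for the pair $(j^*,j)$. Fix an arm $k$. Condition on the history, the priority order, and all attributes except the one of arm $k$ in this group. Let $\pi$ and $\pi^*\ge\delta$ be the conditional probabilities of the levels $j$ and $j^*$. If arm $k$ is selected at level $j$, it is also selected at level $j^*$, because $\beta_{j^*}=0\ge\beta_j$. The two recoded vectors differ only in coordinate $j^*$, so their residuals are $c$ and $c+1$ for some $c$. In that case the conditional expectation of $w^2\ind\{a_t=k\}$ is at least
\[
\pi c^2+\pi^*(c+1)^2\ge\frac{\pi\pi^*}{\pi+\pi^*}\ge\delta\pi ,
\]
while that of $x_{t,j}\ind\{a_t=k\}$ is $\pi$. If arm $k$ is not selected at level $j$, the latter is zero. Summing over $k$ gives $\E[x_{t,j}\mid\cH_{t-1}]\le\E[w^2\mid\cH_{t-1}]/\delta$.

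Insert this in \eqref{eq:catsq} and apply Lemma~\ref{lem:potential} to each pair. As in the proof of Theorem~\ref{thm:regret},
\[
\sum_{t\le T}\E[\reg(t)^2]\le144\,\delta^{-1}m\,s_0^2(\sigma+2b)^2\log(edT)\log(1+2T)+7b^2 .
\]
The claim follows by Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comb}}
\begin{proof}
Fix $\beta,j,\xi,v$, and let $q$ be as in the proof of Theorem~\ref{thm:class}. Let $A$ be the selected set, with the priority order now taken on $\mathfrak A$. By Jensen's inequality,
\[
U^2\le(X_{A,j}-q)^2\le\frac1L\sum_{k\in A}(X_{k,j}-q)^2 .
\]
Fix $k$, and condition on the priority order and all entries other than $X_{k,j}$. Moving $X_{k,j}$ toward $q$ adds the same nonnegative amount to the scores of all sets containing $k$, and leaves the other scores unchanged. So the values of $X_{k,j}$ for which $k\in A$ form either the empty set or an interval containing $q$, and $A$ is constant on this interval. There, $v^\top X_A=(X_{k,j}-c)/L$ for a constant $c$. By regularity,
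\[
\E\bigl[(X_{k,j}-q)^2\ind\{k\in A\}\bigr]\le\kappa L^2\,\E\bigl[(v^\top X_A)^2\ind\{k\in A\}\bigr].
\]
Sum over $k$, use $|A|=L$, and divide by $L$. This gives $\E[U^2]\le\kappa L^2\,\E[(v^\top X_A)^2]$. The regret bound follows from Theorem~\ref{thm:regret} with $Lb$ in place of $b$.
\end{proof}

\end{document}
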